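# Tight Quasi-Polynomial Bounds under ETH for Approximately Minimizing a Fixed Rational Function over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a rational function of nine variables, without real poles, whose minimum over a polytope of input size $L$ can be approximated within the factor $9/4$ in time $L^{O(\log L)}$ but, under the Exponential Time Hypothesis (ETH), not in time $L^{o(\log L)}$. Under ETH this problem is therefore neither polynomially solvable nor NP-hard. With more variables, one function has complexity $2^{\Theta(\log^j L)}$ under ETH for each of $j=2,\dots,J$, depending on the factor required. For deterministic algorithms that access the polytope through a separation oracle, these bounds hold unconditionally.

**Key words:** low-rank optimization, approximation, quasi-polynomial time, Exponential Time Hypothesis, moments.

## 1. Introduction

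Fix a rational function $g$ that is defined and positive on all of $\mathbb R^k$. We study the problem

$$\text{(P}g\text{)}\qquad \text{minimize } g(x_1,\dots,x_k)\quad\text{subject to } A\boldsymbol x\le \boldsymbol b .$$

The input is the rational system $A\boldsymbol x\le\boldsymbol b$, of binary length $L$. It may have any number of variables, and its solution set is nonempty and bounded. A *$\rho$-approximation algorithm* is a deterministic algorithm that returns a feasible point whose value is at most $\rho$ times the optimum.

Pardalos and Vavasis [14] proved that exact minimization is NP-hard for the objective $x_1-x_2^2$. Matsui [11] extended this to the product of two positive variables and to two problems with ratios, and gave a general sufficient condition on the objective. Approximation is often easier. Under positivity assumptions, fully polynomial approximation schemes exist for the product [9], for sums and products of a fixed number of ratios [6], and for a large class of monotone objectives [12]. For other objectives, such as $1+(x_1-x_2^2)^2$, the reduction in [11] makes every constant factor NP-hard. Linear programs extended by arbitrarily many copies of a fixed semialgebraic constraint are studied in [2].

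One might hope to extend such reductions until they cover every pair $(g,\rho)$ that has no polynomial algorithm. We show that this is impossible under ETH. We use ETH in the following form [8]: 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$.

Let $J\ge2$ be an integer, let $0<\theta<1/J$, and put $\rho_j=3-j/J$. Thus $2=\rho_J<\dots<\rho_1<3$. We construct a rational function $g$ of $2^{J+1}+1$ variables, with rational coefficients and $1\le g<\rho_1$ everywhere, for which the following hold for each fixed $\rho\ge1$ and each $j=2,\dots,J$.

* If $\rho>\rho_j$, there is a $\rho$-approximation algorithm with running time $2^{O(\log^jL)}$ (Theorem 3.1).
* If $\rho<2$, then $\rho$-approximation is NP-hard (Theorem 3.2).
* If $\rho\le\rho_{j-1}-\theta$ and ETH holds, no $\rho$-approximation algorithm has running time $2^{o(\log^jL)}$ (Theorem 3.3).

The bounds match on each interval $\rho_j<\rho\le\rho_{j-1}-\theta$. The example with nine variables is $J=2$, $\theta=1/4$. Theorem 3.4 gives the unconditional oracle version.

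Intermediate problems can be obtained by diagonalization [10]. Quasi-polynomial complexity also occurs for problems with limited nondeterminism [13] and in approximating free games [1] and best Nash equilibria [4]. To our knowledge, it has not been exhibited for a fixed algebraic objective over arbitrary polytopes. In (P$g$), no parameter is tied to $\log L$ by the definition of the problem.

Our function reads its arguments as the moments of a distribution on the line. It is near $1$ at point masses close to the origin. It takes an intermediate value when the moments reveal a certain tree-shaped pattern of points. Every sufficiently large set of numbers contains this pattern, so a polytope that comes close to many point masses contains a mixture that reveals it. This gives the algorithm. For the lower bound, we restrict the digits in Matsui's base-$p$ encoding so that the pattern is avoided.

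Several tools come from earlier work. The linearization of a square is that of [11]. Multiplying constraints follows Sherali and Adams [15], and passing from a polygon to a higher moment curve by products is an idea of Bogomolov et al. [3]. Sequences with decreasing gaps are the descending waves of [5]. Points are recovered from moments as Gauss quadrature nodes [16].

## 2. Preliminaries

Throughout, $d=2^{J+1}$, $2\le j\le J$ and $n=2^j$. Constants, including those in $O(\cdot)$, depend only on $J$ unless stated otherwise.

We first need a variant of [11, Theorem 2.1] that has a constant base and controls the rounding error at every scale. Consider variables $x_i$ and $y_{ii'}$, with indices in $\{1,\dots,K\}$ and $i<i'$, subject to

$$0\le x_i\le1,\quad 0\le y_{ii'}\le 1,\quad y_{ii'}\le x_i,\quad y_{ii'}\le x_{i'},\quad y_{ii'}\ge x_i+x_{i'}-1. \tag{1}$$

Define the linear forms

$$x_0=\sum_i9^{-i}x_i,\qquad y_0=\sum_i9^{-2i}x_i+2\sum_{i<i'}9^{-i-i'}y_{ii'}.$$

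Let $\hat x_i=1$ if $x_i>1/2$ and $\hat x_i=0$ otherwise, and put $\hat x_0=\sum_i9^{-i}\hat x_i$.

**THEOREM 2.1.** *Assume (1). Let $\varphi_i=\min(x_i,1-x_i)$ and $V=\sum_i9^{-2i}\varphi_i$. Then $y_0-x_0^2\ge V/4$, and for every real $z$,*

$$y_0-2zx_0+z^2\ge (z-\hat x_0)^2/37 .$$

*Proof.* Both $y_{ii'}$ and $x_ix_{i'}$ lie in $[0,x_i]$ and in $[x_{i'}-(1-x_i),x_{i'}]$, so they differ by at most $\varphi_i$. Also $x_i-x_i^2\ge\varphi_i/2$. Hence

$$y_0-x_0^2\ge\sum_i9^{-2i}\varphi_i\left(\tfrac12-\tfrac28\right)=V/4.$$

Next, $9^{-i}\varphi_i\le\min(9^{-i},9^iV)$. Summing two geometric series gives $|x_0-\hat x_0|\le3\sqrt V$. By the Cauchy–Schwarz inequality,

$$(y_0-x_0^2)+(z-x_0)^2\ge (x_0-\hat x_0)^2/36+(z-x_0)^2\ge(z-\hat x_0)^2/37 .\qquad\blacksquare$$

We now define the pattern. A *$j$-tree* is a family $z=(z_w)$ of $n$ distinct real numbers, indexed by the 0–1 words $w$ of length $j$. For a nonempty word $v$, let $v^-$ be $v$ without its last letter. For words of length less than $j$, put

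$$r_v=z_{v10\cdots0}-z_{v00\cdots0},\qquad s_\emptyset=r_\emptyset,\qquad s_v=r_v/r_{v^-}\quad(v\neq\emptyset),$$

and define

$$D(z)=\sum_{0<|v|<j}\left(s_v^2+(s_{v^-}/s_v)^2\right)>0.$$

For $j=2$, a small value of $D$ describes two pairs at distance $r$ from each other, each of width much smaller than $r$ and much larger than $r^2$. The next two lemmas determine how many numbers are needed to force a small value of $D$.

**LEMMA 2.2.** *Let $1/\varepsilon\ge20$ be an integer. There is a nondecreasing function $N(\ell)=2^{O(\log^j(\ell+2))}$, where the constant also depends on $\varepsilon$, with the following property. Every set of at least $N(\ell)$ multiples of $2^{-\ell}$ in $[-1,1]$ contains a $j$-tree $c$ such that*

$$D(c)=O(\varepsilon^2),\qquad 2^{1-\ell}/\varepsilon\le|c_w-c_{w'}|\le1\quad(w\ne w').$$

*Proof.* Let $Y$ be a set of at least four multiples of $2^{-\ell}$, of diameter at most $1$. We first find subsets $Y_0,Y_1$, each of size $\Omega(\varepsilon|Y|/(\ell+1))$, whose diameters are at most $\varepsilon\Delta$, where $\Delta>0$ is the distance between them. We call this a *split*.

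Take a shortest interval containing at least half of $Y$, and let $\sigma\ge2^{-\ell}$ be its length. Cut it into $5/\varepsilon$ equal pieces, and let $Y_0$ be the points in the fullest piece. By minimality of $\sigma$, more than half of $Y$ lies farther than $\sigma/5$ from the convex hull of $Y_0$. Sort these points into $O(\ell+1)$ intervals, according to their side of $Y_0$ and the range $[2^{-i},2^{1-i})$ containing their distance from it. Cut each interval into $1/\varepsilon$ equal pieces. The sorted points in the fullest piece form $Y_1$.

Now restrict the given set to an interval of length $\varepsilon$, keeping at least a fraction $\varepsilon/2$ of it, and split recursively through $s$ levels. If $N(\ell)=(C(\ell+1)/\varepsilon)^{s+1}$ with $C$ large, all resulting sets have at least four points. In particular, every split has $\Delta\ge2^{1-\ell}/\varepsilon$.

The splits are the nodes of a complete binary tree, with $s$ nodes on each path from the root to a leaf. Label a node $\nu$ by $\lambda_\nu=\log_{1/\varepsilon}(1/\Delta_\nu)$. The labels lie in $[1,\ell]$ and increase by at least $1$ from parent to child.

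Call every node *$1$-good over $\lambda$*. Call $\nu$ *$(a+1)$-good over $\lambda$* if each of its two child subtrees contains a node that is $a$-good over $\lambda_\nu$ and has label at most $\lambda_\nu+(\lambda_\nu-\lambda)/2$. Put $f_1=0$ and $f_{a+1}=(1+f_a)(1+\log_{3/2}\ell)$.

*Claim.* Let $\lambda\ge0$. Suppose that a subtree has all labels at least $\lambda+1$, and that none of its nodes with label at most $\mu$ is $a$-good over $\lambda$. Then some path from its root to a leaf has at most $f_a$ nodes with label at most $\mu$.

For $a=1$ there are no such nodes. For $a+1$, start at the root $\nu$, and assume that $\lambda_\nu\le\mu$ and that $\nu$ is not a leaf. Since $\nu$ is not good, the induction hypothesis applies to one child subtree, with $\lambda_\nu$ in place of $\lambda$ and $\mu'=\lambda_\nu+(\lambda_\nu-\lambda)/2$ in place of $\mu$. Follow the resulting path until it ends or a label exceeds $\mu'$, and repeat from there. Each round passes at most $1+f_a$ nodes and multiplies the distance of the label from $\lambda$ by at least $3/2$. This proves the claim.

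Take $s=\lfloor f_j\rfloor+1=O(\log^{j-1}(\ell+2))$. By the claim with $\lambda=0$ and $\mu=\ell$, some node is $j$-good over $0$. Unfolding the definition gives nodes $\nu(v)$, for $|v|<j$, such that $\nu(v0)$ and $\nu(v1)$ lie in the two child subtrees of $\nu(v)$. For $|v|=j-1$, choose $c_{v0}$ and $c_{v1}$ from the two parts of the split $\nu(v)$.

The distance bounds hold, and $|r_v|$ is within a factor $1+2\varepsilon$ of $\Delta_{\nu(v)}$. Put $\gamma_\emptyset=\lambda_{\nu(\emptyset)}$ and $\gamma_v=\lambda_{\nu(v)}-\lambda_{\nu(v^-)}$. Then $|s_v|=\Theta(\varepsilon^{\gamma_v})$, and $1\le\gamma_v\le\gamma_{v^-}/2$ for $v\ne\emptyset$. So every term of $D(c)$ is $O(\varepsilon^2)$. ∎

For the opposite direction, let $h\ge j$. To each $T\subseteq\{1,\dots,h\}$ assign the *block*

$$I_T=\Big\{2^h\sum_{a\in T}4^a+r \;:\; r=0,\dots,2^h-1\Big\}.$$

These blocks are disjoint. Let $X(j,h)$ consist of the numbers $\sum_{i\in S}9^{-i}$, where $S$ contains at most one position from each block with $|T|=j-1$, and no other positions. These numbers have $2^{O(h)}$ digits, and there are $2^{\Theta(h^j)}$ of them.

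**LEMMA 2.3.** *If $j'\ge j$, every $j'$-tree $z$ in $X(j,h)$ has $D(z)\ge1/16$.*

*Proof.* Suppose $D(z)<1/16$. Let $i_v$ be the first position at which the base-9 digits of $z_{v10\cdots0}$ and $z_{v00\cdots0}$ differ. Then $\frac78\le 9^{i_v}|r_v|\le\frac98$. Put $\gamma_\emptyset=i_\emptyset$ and $\gamma_v=i_v-i_{v^-}$. Since $|s_v|$ is within a factor $2$ of $9^{-\gamma_v}$, we get

$$0<\gamma_v<\gamma_{v^-}\qquad(v\neq\emptyset).$$

By induction from the longest words, all $z_w$ with $w$ beginning with $v0$ agree through position $i_v$, and the same holds for $v1$. One of these two groups has digit $1$ at position $i_v$. Always descending into that group, we find one element of $X(j,h)$ with digit $1$ at positions $p_1<\dots<p_j$ satisfying

$$p_1-p_0>p_2-p_1>\dots>p_j-p_{j-1},\qquad\text{where } p_0=0. \tag{2}$$

These positions lie in distinct blocks $I_{T_0},\dots,I_{T_j}$, with $T_0=\emptyset$. Let $a_i$ be the largest element of the symmetric difference of $T_{i-1}$ and $T_i$. Then $a_i\in T_i\setminus T_{i-1}$, and

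$$\tfrac23\,4^{a_i}\le 2^{-h}(p_i-p_{i-1})\le\tfrac43\,4^{a_i}.$$

By (2), $a_{i+1}\le a_i$. Equality is impossible, because $a_i\in T_i$ and $a_{i+1}\notin T_i$. Hence $a_1>\dots>a_j$, and all of these belong to $T_j$. This contradicts $|T_j|=j-1$. ∎

It remains to recognize the pattern by a rational function of moments. For $m=(m_1,\dots,m_d)\in\mathbb R^d$, put $m_0=1$. For a polynomial $f=\sum_a f_at^a$ of degree at most $d$, write $\langle f\rangle=\langle f\rangle_m=\sum_af_am_a$. Let $H_j(m)=(m_{a+b})_{0\le a,b<n}$, and let $\Omega_j$ be the set where $H_j$ is positive definite.

For $m\in\Omega_j$, there is a unique monic polynomial $Q$ of degree $n$ with $\langle Qf\rangle=0$ whenever $\deg f<n$. Its roots are real and simple. Indeed, otherwise $Q=((t-a)^2+b^2)f$ with $a,b,f$ real, and then $\langle Qf\rangle>0$. Each of the $n!$ labelings of the roots is a $j$-tree $z$. With $Q_w=Q/(t-z_w)$, define

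$$E=\sum_{w\ne w'}\left(\frac{\langle Q^2\rangle}{(z_w-z_{w'})^2\langle Q_w^2\rangle}\right)^{2},\qquad R_j(m)=\sum_{\text{labelings }z}\frac1{E+D(z)} .$$

The function $R_j$ is rational in $m$. To see this, regard the roots as indeterminates and put

$$\Gamma=\prod_{w\ne w'}(z_w-z_{w'})^2\prod_w\langle Q_w^2\rangle.$$

For a large integer $a$, every $\Gamma^a(E+D(z))$ is a polynomial in $m$ and the roots. Their product over all labelings is a polynomial symmetric in the roots, and so is this product times $R_j$. Both are therefore polynomials in $m$ and the coefficients of $Q$. By Cramer's rule, for a large integer $b$,

$$G_j=(\det H_j)^b\prod_{\text{labelings }z}\Gamma^a\,(E+D(z)),\qquad F_j=G_jR_j \tag{3}$$

extend from $\Omega_j$ to polynomials in $m$ with rational coefficients. We increase $b$ by one, so that $F_j=0$ wherever $\det H_j=0$.

Finally, define the parallelepiped

$$\mathrm{Box}(c,\delta)=\{m:\ |\langle(t-c)^a\rangle_m|\le\delta^a\text{ for }a=1,\dots,d\}.$$

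**THEOREM 2.4.** *There are a constant $\varepsilon_0\in(0,1/2]$ and a constant integer $e\ge1$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\delta>0$, and let $c$ be a $j$-tree with $\delta/\varepsilon\le|c_w-c_{w'}|\le1$ for $w\ne w'$. Put*

$$d_w=\min_{w'\ne w}|c_w-c_{w'}|,\qquad \pi_w=d_w\prod_{w'\ne w}(c_w-c_{w'}).$$

*Choose any $m^w\in\mathrm{Box}(c_w,\delta)$, and let $m$ be their convex combination with weights proportional to $\pi_w^{-2}$. Then*

$$m\in\Omega_j,\qquad G_j(m)\ge\delta^e,\qquad 1/R_j(m)=O(\varepsilon^4+D(c)).$$

*Proof.* Let $\Lambda(f)=\sum_w\pi_w^{-2}\langle f\rangle_{m^w}$. Then $\langle f\rangle_m=\Lambda(f)/\Lambda(1)$ and $1\le\Lambda(1)\le n\delta^{-2n}$. By rescaling and the equivalence of norms on polynomials of degree at most $d$,

$$|\langle f\rangle_{m^v}|=O\Big(\max_{|t-c_v|\le\delta}|f(t)|\Big). \tag{4}$$

Put $P=\prod_w(t-c_w)$ and $f_w=d_wP/(t-c_w)$. The $f_w$ form a basis of the polynomials of degree less than $n$. For $|t-c_v|\le\delta$ and $w\ne v$,

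$$\frac{f_v}{\pi_v}=1+O(\varepsilon),\qquad \frac P{\pi_v}=O(\varepsilon),\qquad \frac{f_w}{\pi_v}=\frac P{\pi_v}\cdot\frac{d_w}{t-c_w}=O(\varepsilon).$$

By (4), the Gram matrix $(\Lambda(f_vf_w))$ differs from the identity by $O(\varepsilon)$, while $\Lambda(Pf_w)=O(\varepsilon)$ and $\Lambda(P^2)=O(\varepsilon^2)$. For small $\varepsilon_0$ the eigenvalues of the Gram matrix are at least $1/2$. Thus $m\in\Omega_j$, and

$$Q=P-\sum_w\beta_wf_w,\qquad \beta_w=O(\varepsilon),\qquad \Lambda(Q^2)=O(\varepsilon^2).$$

The quotient $Q/P=1-\sum_w\beta_wd_w/(t-c_w)$ is positive at both points $c_v\pm C\varepsilon d_v$, if $C$ is a large constant and $\varepsilon_0$ is small. Since $P$ changes sign between these points, $Q$ has a root $z_v=c_v+O(\varepsilon d_v)$. Consequently

$$z_v-z_w=(1+O(\varepsilon))(c_v-c_w),\qquad D(z)=O(D(c)).$$

The coefficient of $f_v$ in $Q_v$ is $Q_v(c_v)/\pi_v=(1+O(\varepsilon))/d_v$. The eigenvalue bound now gives $\Lambda(Q_v^2)\ge1/(4d_v^2)$. Hence $E=O(\varepsilon^4)$, which proves the estimate for $R_j$.

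To estimate $G_j$, note that the distances between roots lie in $[\delta,2]$. So every labeling has $D\ge\delta^2/4$. We also have $\langle Q_v^2\rangle\ge1/(4\Lambda(1))$. For any one $v$, the coefficients of all $f_w$ in powers of $t-c_v$ are bounded, and the change to powers of $t$ has determinant $1$. Therefore $\det H_j=\Omega(\Lambda(1)^{-n})$. As $\delta\le1/2$, each of the boundedly many factors in (3) is at least $\delta^{O(1)}$. ∎

**THEOREM 2.5.** *There is a constant $C_0$ with the following property. Let $X=X(j,h)$. Suppose that, for all real polynomials $f$ of degree less than $d/2$ and all real $z$,*

$$\langle f^2\rangle_m\ge0,\qquad \langle f^2(t-z)^2\rangle_m\ge\tfrac1{37}\operatorname{dist}(z,X)^2\,\langle f^2\rangle_m. \tag{5}$$

*Then $|F_{j'}(m)|\le C_0|G_{j'}(m)|$ for $j\le j'\le J$.*

*Proof.* The matrix $H_{j'}(m)$ is positive semidefinite. If it is singular, then $F_{j'}(m)=0$. Otherwise, take any labeling $z$ of the roots and apply (5) to $Q_w$ and $z_w$. This gives

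$$\operatorname{dist}(z_w,X)^2\le37\sqrt E\,(z_w-z_{w'})^2\qquad(w'\ne w).$$

Moving each root to a nearest point of $X$ thus multiplies each difference by $1+O(E^{1/4})$. If $E+D(z)$ were below a sufficiently small constant, we would obtain a $j'$-tree in $X$ with $D<1/16$, contrary to Lemma 2.3. So every term of $R_{j'}(m)$ is bounded by a constant. ∎

## 3. Main Results

Denote the first $d+1$ variables of (P$g$) by $(m,u)$. Take $e$ from Theorem 2.4 and $C_0$ from Theorem 2.5, and fix a rational $\eta>0$ with $J\eta C_0^2<\theta$. Put

$$U=1+u^2,\qquad W=m_1^2+\sum_{a=2}^d\big(U^a\langle(t-m_1)^a\rangle_m\big)^2,\qquad \alpha=\frac W{1+W},$$

$$B_j=\frac{\eta\,(U^eF_j(m))^2}{1+(U^eG_j(m))^2}.$$

Our objective function is

$$g(m,u)=1+\alpha\left(1+\frac1J\sum_{i=2}^J\frac1{1+B_i+B_{i+1}+\dots+B_J}\right).$$

It is rational and has no real poles. The definition gives

$$1+\alpha\le g\le1+2\alpha,\qquad g<\rho_1<3,\qquad g\le\rho_j+\frac1{1+B_j}. \tag{6}$$

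If $m$ satisfies (5) for $X(j,h)$, then $B_j,\dots,B_J\le\eta C_0^2$ by Theorem 2.5. In that case the terms with $i\ge j$ give

$$g\ge1+\alpha\,(\rho_{j-1}-1-J\eta C_0^2). \tag{7}$$

We begin with the algorithm. Fix $\rho>\rho_j$ and a small constant $\varepsilon$, chosen below. Cover the feasible values of $u$ by polynomially many intervals of the forms $[-1,1]$ and $\pm[2^a,2^{a+1}]$, where $a\ge0$ is an integer. Put $\ell=0$ for the first form and $\ell=2a$ for the others. On each interval, $U\ge2^\ell$ and $|u|\le2\cdot2^{\ell/2}$. We restrict $u$ to each interval in turn and run stages $i=0,\dots,\ell$ of the following search.

1. At stage $0$ the candidates are $-1$ and $0$. At stage $i>0$ they are $c$ and $c+2^{-i}$, for every survivor $c$ of stage $i-1$.
2. A candidate $c$ survives if some feasible point has $m\in\mathrm{Box}(c,2^{1-i})$. We decide this by linear programming and store such a point.
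3. Suppose that at least $N(i)$ candidates survive. Among the $j$-trees of survivors whose mutual distances lie in $[2^{1-i}/\varepsilon,1]$, find one minimizing $D$ by enumeration. Combine its stored points with the weights of Theorem 2.4, return the result, and stop the whole algorithm.
4. After stage $\ell$, consider for each survivor $c$ the affine coordinates $2^{-\ell/2}u$ and $2^{a\ell}\langle(t-c)^a\rangle_m$, for $a=1,\dots,d$. They range over a bounded box, and $W$ is a polynomial in them with bounded degree and coefficients. Divide the box into a constant number of smaller boxes, on each of which $W$ varies by at most $1/2$. Record a feasible point from each smaller box that has one.

If Step 3 never returns a point, we also record one arbitrary feasible point, and return the best recorded point.

**THEOREM 3.1.** *For $2\le j\le J$ and fixed $\rho>\rho_j$, Problem (P$g$) has a $\rho$-approximation algorithm with running time $2^{O(\log^jL)}$. The constant depends on $J$, $\theta$ and $\rho$.*

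*Proof.* We have $\ell\le L^{O(1)}$. Each stage solves at most $2N(\ell)$ linear programs of polynomial size, and Step 3 examines at most $(2N(\ell))^{n}$ trees. This gives the running time.

Suppose that Step 3 returns a point. It is feasible by convexity, and its coordinate $u$ lies in the current interval. With $\delta=2^{1-i}$ we have $U\ge1/\delta$. Lemma 2.2 and Theorem 2.4 give $U^eG_j\ge1$ and $R_j=\Omega(\varepsilon^{-2})$. Hence

$$B_j\ge\eta R_j^2/2=\Omega(\eta\varepsilon^{-4}).$$

For sufficiently small $\varepsilon$, (6) yields $g\le\rho$. This suffices because the optimum is at least $1$.

Otherwise, let $(m^*,u^*)$ belong to an optimal solution, with values $W^*$ and $\alpha^*$. If $W^*\ge1$, the optimum is at least $3/2$, and every feasible point is a $2$-approximation.

If $W^*<1$, consider an interval containing $u^*$. We have $|m_1^*|<1$ and $|\langle(t-m_1^*)^a\rangle_{m^*}|\le2^{-a\ell}$ for all $a\le d$. By the binomial theorem,

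$$m^*\in\mathrm{Box}\big(2^{-i}\lfloor2^im_1^*\rfloor,\;2^{1-i}\big)\qquad(i=0,\dots,\ell).$$

These centers survive at successive stages. So Step 4 records a point with $W\le W^*+1/2$, and hence with $\alpha\le\alpha^*+1/2$. By (6) its value is at most $2(1+\alpha^*)$, which is at most twice the optimum. Since $\rho>2$, the proof is complete. ∎

We turn to the lower bounds. Let $\Phi$ be a 3-CNF formula whose clauses are divided into groups. Give the groups pairwise disjoint blocks of positive digit positions, and let $K$ be the largest position in any block. For each group, list the assignments to its variables that satisfy its clauses, and attach them to distinct positions of its block. The blocks will be large enough for this.

Let $\Pi$ be the polytope defined by (1) and the following constraints:

* $x_i=0$ if no assignment is attached to position $i$;
* $\sum_{i\in I}x_i=1$ for the block $I$ of each group;
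* $x_i+x_{i'}\le1$ if the assignments attached to $i$ and $i'$ disagree on a variable.

Write all these constraints in the form $\psi\ge0$, with $\psi$ affine. For every monomial of degree at most $d/2$ in the variables of $\Pi$, introduce a new variable. The new variables define a linear functional $\mathcal E$ on polynomials of that degree. Consider the instance

$$
\begin{array}{lll}
(\mathrm Pg(\Phi)) & \text{minimize} & g(m,u)\\
&\text{subject to} & \mathcal E(1)=1,\qquad u=9^K,\\
&& \mathcal E(\psi_1\cdots\psi_r)\ge0\quad\text{for all constraints }\psi_1,\dots,\psi_r\text{ of }\Pi,\ r\le d/2,\\
&& \mathcal E(x_0^ay_0^b)=m_{a+2b}\quad\text{for all } a+b\le d/2 .
\end{array}
$$

Repetitions among the $\psi_i$ are allowed. The constraints are linear and have total size polynomial in $K$. The feasible region is bounded, since the value of $\mathcal E$ on each monomial lies in $[0,1]$.

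If $\Phi$ is satisfiable, then $\Pi$ has a 0–1 point, and $y_0=x_0^2$ there. Evaluation at this point is a feasible $\mathcal E$, with $m_a=x_0^a$ and $W=x_0^2$. Writing $i_0$ for the smallest position in any block, we obtain

$$\text{optimum}\le1+8\cdot 9^{-2i_0}. \tag{8}$$

In particular, an empty feasible region shows that $\Phi$ is unsatisfiable. This case can be detected by linear programming, and we exclude it from now on.

For any feasible solution, the values of $\mathcal E$ on the original variables form a point of $\Pi$ with $(x_0,y_0)=(m_1,m_2)$. Rounding a point of $\Pi$ selects at most one position from each block, and the selected assignments are consistent. If $\Phi$ is unsatisfiable, some group therefore has $x_i\le1/2$ throughout its block. On that block $\sum\varphi_i=1$, so Theorem 2.1 gives $m_2-m_1^2\ge9^{-2K}/4$. Thus for unsatisfiable $\Phi$ every feasible solution satisfies

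$$W\ge9^{4K}/16. \tag{9}$$

**THEOREM 3.2.** *For every fixed $1\le\rho<2$, it is NP-hard to find a $\rho$-approximation for (P$g$).*

*Proof.* Let $\Phi$ have $s$ clauses. Make each clause a group, and use consecutive blocks of seven positions starting at position $s$. The instance has polynomial size. As $s\to\infty$, its optimum is $1+o(1)$ in the satisfiable case by (8), and at least $2-o(1)$ in the unsatisfiable case by (6) and (9). ∎

With the blocks of Lemma 2.3, the same construction has a larger gap.

**THEOREM 3.3.** *Assume ETH. For $2\le j\le J$ and fixed $1\le\rho\le\rho_{j-1}-\theta$, Problem (P$g$) has no $\rho$-approximation algorithm with running time $2^{o(\log^jL)}$.*

*Proof.* Let $\Phi$ have $s$ clauses. Take the least $h\ge j$ with

$$\lfloor h/3\rfloor\binom h{j-1}\ge s .$$

Then $h=\Theta(s^{1/j})$. Divide the clauses into at most $\binom h{j-1}$ groups, each with at most $h/3$ clauses. A group has at most $2^h$ satisfying assignments, so we can give it its own block $I_T$ with $|T|=j-1$. The instance is constructed in time $2^{O(h)}$ and has size $L=2^{O(h)}$.

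We verify (5) for $X=X(j,h)$ at every feasible solution. Let $\chi_1,\dots,\chi_r$, with $r\le d/2$, be affine functions of $(x_0,y_0)$ that are nonnegative on $\Pi$. By Farkas' lemma, each is a nonnegative combination of $1$ and the constraints of $\Pi$. Therefore

$$\Big\langle\prod_i\chi_i(t,t^2)\Big\rangle_m=\mathcal E\Big(\prod_i\chi_i(x_0,y_0)\Big)\ge0. \tag{10}$$

Every point of $\Pi$ has $\hat x_0\in X$. By Theorem 2.1, the affine functions

$$y_0-2(\operatorname{Re}\zeta)x_0+|\zeta|^2\quad(\zeta\in\mathbb C),\qquad y_0-2zx_0+z^2-\tfrac1{37}\operatorname{dist}(z,X)^2\quad(z\in\mathbb R)$$

are nonnegative on $\Pi$. For a nonzero real polynomial $f$ and real $t$, the square $f(t)^2$ is a positive constant times $\prod_\zeta|t-\zeta|^2$, where $\zeta$ runs over the complex roots with multiplicity. Both inequalities in (5) are thus cases of (10).

If $\Phi$ is satisfiable, the optimum is $1+o(1)$ by (8). Otherwise, (7) and (9) show that it is at least $\rho_{j-1}-J\eta C_0^2-o(1)$. Since $J\eta C_0^2<\theta$, the value of a $\rho$-approximate solution decides $\Phi$ for all large $s$. An algorithm as in the statement would do this in time $2^{O(h)}+2^{o(h^j)}=2^{o(s)}$. ∎

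Finally, we remove the hypothesis in the oracle model. Here the input is a nonempty polytope in $\mathbb R^{d+1}$, together with a bound $L$ on the binary length of each of its defining inequalities. Given a point, the oracle confirms membership or returns a violated defining inequality.

**THEOREM 3.4.** *Let $2\le j\le J$, and fix $\rho$ with $\rho_j<\rho\le\rho_{j-1}-\theta$. The worst-case number of oracle calls needed by a deterministic algorithm to find a $\rho$-approximation for $g$ is $2^{\Theta(\log^jL)}$. The constants depend on $J$, $\theta$ and $\rho$.*

*Proof.* The algorithm of Theorem 3.1 accesses the polytope only by solving linear programs over its intersections with explicit polyhedra. The ellipsoid method solves each of these with polynomially many oracle calls [7]. This gives the upper bound.

For the lower bound, let $X=X(j,h)$, let $K$ be the last digit position it uses, and put $\tau=9^{-2K}/4$. Let $\mathcal P$ be the set of $(m,u)$ such that

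$$u=9^K,\qquad m\in\operatorname{conv}\{(z,z^2,\dots,z^d):z\in X\},\qquad \langle(t-z)^2\rangle_m\ge\tau\quad(z\in X).$$

Let $\mathcal P_z$ be obtained by omitting the last inequality for one $z\in X$. As the dimension is fixed, all these polytopes have defining inequalities of length $2^{O(h)}$. Distinct elements of $X$ differ by at least $9^{-K}$. So $\mathcal P$ contains the equal mixture of any two distinct point masses on $X$, and $\mathcal P_z$ contains the point mass at $z$. The optimum over $\mathcal P_z$ is therefore $1+o(1)$ as $h\to\infty$.

At a point of $\mathcal P$, the vector $m$ consists of the moments of a probability distribution on $X$, so (5) holds. If $z\in X$ is nearest to $m_1$, then $(z-m_1)^2\le m_2-m_1^2$, and hence

$$\tau\le\langle(t-z)^2\rangle_m\le2(m_2-m_1^2).$$

Thus $W\ge9^{4K}/64$. By (7), for large $h$, no point of $\mathcal P$ is a $\rho$-approximate solution for any $\mathcal P_z$.

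Run an algorithm on $\mathcal P$. If it makes fewer than $|X|$ calls, the inequality of some $z$ is never returned. All answers are then also valid for $\mathcal P_z$, where the same output is incorrect. Taking $h=\Theta(\log L)$ gives $|X|=2^{\Omega(\log^jL)}$. ∎

The function $g$ was built for this purpose. We do not know whether the same behavior can occur for a polynomial objective, or for a rational objective in only two variables as in [11].
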